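\documentclass{article}
\usepackage[american]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Z}{\mathbb{Z}}

\title{A short proof of soundness for constraint-based difference graph discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The difference graph of two linear structural causal models records which direct effects change from one model to the other. The main theorem of Bystrova and Devijver states that, under diff-faithfulness, their algorithm LDiffPC finds the skeleton of this graph and orients no edge wrongly. We give a short, self-contained proof that needs no auxiliary lemma. Its key step is that a structural equation is itself a regression. This removes the need for a graphical existence result on diff-separating sets, and only one of the five clauses defining diff-separation has to be examined. Separately, we prove that existence result, whose original proof is incomplete.
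\end{abstract}

\section{Introduction}

When one system is observed in two populations, the question of interest is often which causal effects have changed. Suppose, for instance, that rainfall acts on soil moisture and soil moisture on crop yield, and that two regions differ only in how well their soil retains water. One edge then describes the whole comparison. The graph formed by such edges is the \emph{difference graph} \citep{wang,assaad}.

\citet{bd} proposed LDiffPC, an algorithm that learns this graph by testing whether regression coefficients agree in the two populations. Their main theorem says that the skeleton and all the arrows it returns are correct. The hypothesis, \emph{diff-faithfulness}, ties equality of coefficients to a graphical criterion with five clauses, \emph{diff-separation}.

Their proof goes through three lemmas. All three rest on their Proposition~1, which says that any two vertices non-adjacent in the difference graph can be diff-separated. The existence of a separating set is inferred there from the finiteness of the graph. That inference is incomplete: conditioning on a vertex to block one path may open another, and the list of paths to be blocked itself depends on the conditioning set.

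Our contribution is a proof in which this graphical problem does not arise. The algorithm only needs a set for which the two coefficients agree, and the structural equations supply one. Regressing a variable on all its predecessors returns its direct effects, so an unchanged effect gives an unchanged coefficient. For the rest, diff-faithfulness is applied to paths with one or two edges. We prove the theorem with its original hypotheses and conclusion. The noise need not be Gaussian and may change between the environments.

Section~\ref{sec:related} gives the origin of each ingredient. Sections~\ref{sec:prelim} and~\ref{sec:equalities} recall the setting, Section~\ref{sec:algo} states the algorithm and the theorem, and Section~\ref{sec:conclusion} concludes. The proofs follow the references. Appendix~\ref{app:thm} contains the entire proof of the theorem and does not depend on Appendix~\ref{app:prop}.

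\section{Related work}\label{sec:related}

LDiffPC is modeled on the PC algorithm \citep{sgs}. The detection of V-structures from separating sets is standard in that setting, and \citet{ramsey} isolated the two consequences of faithfulness on which PC relies: one for edges and one for unshielded triples. The orientation rules are those of \citet{meek}. We include the short argument for their soundness, which is his Theorem~2.

The reading of recursive linear equations as regressions is classical \citep[see][]{wermuth}. \citet[Theorem~4.3]{wang} used it to recover the skeleton of the difference graph of two Gaussian models, conditioning on the parents of a vertex in the two DAGs. Our skeleton step is their idea, with predecessors in place of parents. Their algorithm orients edges differently, by comparing residual variances. The use of predecessors as a separating set, in our Proposition~\ref{prop:sep}, is familiar from the ordered Markov property \citep{lauritzen}.

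The closest later work is that of \citet[Theorem~1]{ruer}, who establish soundness of a time-series version of LDiffPC under analogues of the two conditions of \citet{ramsey}. They refer to earlier work for the derivation of these conditions from diff-faithfulness and an additional symmetry assumption. (Our account is based on their main text; we have not consulted their appendix.) We argue directly from diff-faithfulness as stated by \citet{bd}, which already implies the symmetry. We claim no novelty for the ingredients listed in this section. Our point is that they suffice, and replace the graphical analysis of diff-separation.

\section{Preliminaries on difference DAGs}\label{sec:prelim}

\subsection{Underlying SCM and environments}

Let $\mathcal{M}^*$ be a linear, causally sufficient structural causal model (SCM) with DAG $\G^*$ on $\V=\{X_1,\dots,X_p\}$. We number the variables in a topological order of $\G^*$. The algorithm does not know this order. Two linear SCMs $\mathcal{M}^1$ and $\mathcal{M}^2$ arise from $\mathcal{M}^*$ by interventions that create no new parents, so their DAGs $\G^1$ and $\G^2$ are subgraphs of $\G^*$. In environment $\ell\in\{1,2\}$ we therefore have
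\begin{equation}\label{eq:scm}
X_j=\sum_{k<j} b^\ell_{kj}X_k+\varepsilon^\ell_j,\qquad j=1,\dots,p,
\end{equation}
where $b^\ell_{kj}=0$ unless $X_k\to X_j$ is in $\G^\ell$. The noises $\varepsilon^\ell_1,\dots,\varepsilon^\ell_p$ are independent with finite variances. For $i<j$ we write
\[
\Z_{ij}=\{X_1,\dots,X_{j-1}\}\setminus\{X_i\}.
\]

Paths have distinct vertices, and each vertex is its own ancestor and descendant. An interior vertex of a path is a \emph{collider} if both of its edges on the path point to it, and a \emph{non-collider} otherwise. A set $\Z$ \emph{blocks} a path if the path has a non-collider in $\Z$ or a collider with no descendant in $\Z$. An \emph{unshielded triple} is a two-edge path whose endpoints are not adjacent. It is a \emph{V-structure} if its middle vertex is a collider.

\subsection{Difference DAG of two environments}

\begin{definition}[Difference DAG]
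The difference DAG $\D$ has vertex set $\V$, and contains $X_i\to X_j$ exactly when $i<j$ and $b^1_{ij}\neq b^2_{ij}$.
\end{definition}

Thus $\D$ is a subgraph of the DAG $\G^1\cup\G^2$. The \emph{pattern} of $\D$ is its skeleton with the edges of its V-structures directed and all other edges undirected.

\section{Conditional equalities and diff-separation}\label{sec:equalities}

\subsection{Regression coefficients}

For $i\ne j$ and $\Z\subseteq\V\setminus\{X_i,X_j\}$, let $r^\ell_{X_iX_j\cdot\Z}$ be the coefficient of $X_i$ in the population least-squares regression, with intercept, of $X_j$ on $\{X_i\}\cup\Z$ in environment $\ell$. We say that $\Z$ \emph{passes} for $(X_i,X_j)$ if
\[
r^1_{X_iX_j\cdot\Z}=r^2_{X_iX_j\cdot\Z}.
\]
Both the algorithm and diff-faithfulness presuppose that these coefficients are well defined. Degenerate models, where they would have to be fixed by convention, are covered at the end of Section~\ref{sec:algo}.

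\subsection{Diff-separation}

The following gathers Definitions 2--4 of \citet{bd}. Paths, ancestors and descendants are taken in $\G^1\cup\G^2$. We call a vertex \emph{changed} if it has a parent in $\D$.

\begin{definition}[Diff-separation]\label{def:sep}
A set $\Z\subseteq\V\setminus\{X_i,X_j\}$ diff-separates $X_i$ from $X_j$ if it blocks every path $\pi$ between them that satisfies at least one of these clauses:
\begin{enumerate}
\item[(a)] some edge of $\pi$ is in $\D$;
\item[(b)] some interior vertex of $\pi$ has a changed ancestor;
\item[(c)] some collider of $\pi$ has a changed descendant in $\Z$;
\item[(d)] some non-collider of $\pi$ is joined to a changed vertex of $\Z\setminus\pi$ by a path that $\Z$ does not block;
\item[(e)] $\pi$ points into one of its endpoints, and that endpoint has a changed descendant in $\Z$.
\end{enumerate}
\end{definition}

The proof of the theorem uses only clause (a) and the fact that the definition treats the two endpoints alike. It does not use the next statement, which we include to complete Proposition~1 of \citet{bd}.

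\begin{restatable}{proposition}{propsep}\label{prop:sep}
Let $i<j$. If $X_i\to X_j$ is in $\D$, no set diff-separates $X_i$ from $X_j$. Otherwise $\Z_{ij}$ does.
\end{restatable}

\subsection{Faithfulness assumption}

The hypothesis of the theorem is Assumption~3 of \citet{bd}.

\begin{assumption}[Diff-faithfulness]\label{ass:faith}
For all $i\neq j$ and all $\Z\subseteq\V\setminus\{X_i,X_j\}$, the set $\Z$ passes for $(X_i,X_j)$ if and only if it diff-separates $X_i$ from $X_j$.
\end{assumption}

\section{Constraint-based discovery of the difference DAG}\label{sec:algo}

LDiffPC starts from the complete undirected graph on $\V$ and performs three steps.

\begin{description}
\item[Step 1.] For $n=0,\dots,p-2$ and each remaining edge $X_i-X_j$, search all subsets of $\V\setminus\{X_i,X_j\}$ of size $n$. If one passes, delete the edge and store that subset as $Sepset(X_i,X_j)=Sepset(X_j,X_i)$. A pair may be tested in either order, or in both.
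\item[Step 2.] Orient each unshielded triple $X_i-X_k-X_j$ with $X_k\notin Sepset(X_i,X_j)$ as $X_i\to X_k\leftarrow X_j$.
\item[Step 3.] As long as possible, and in any order, turn an undirected edge $A-B$ into $A\to B$ when the current graph contains one of the following:
\begin{description}
\item[Rule 1:] an arrow $C\to A$ with $C$ not adjacent to $B$;
\item[Rule 2:] a directed path from $A$ to $B$;
\item[Rule 3:] two paths $A-C\to B$ and $A-C'\to B$ with $C$ and $C'$ distinct and not adjacent.
\end{description}
\end{description}

Two points of reading should be noted. The words ``for any subset'' in the pseudocode of \citet{bd} mean ``for some subset'', as their proof makes clear. Rule~3 is given in the form of \citet{meek}, which they invoke; their printed version omits the non-adjacency condition and has a misprint in its conclusion.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
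Suppose that Assumption~\ref{ass:faith} holds and that every equality test is answered correctly. Then the output $\hat\D$ of LDiffPC has the same skeleton as $\D$, and every arrow of $\hat\D$ is an arrow of $\D$. Moreover, the graph obtained after Step~2 is the pattern of $\D$.
\end{restatable}

This is Theorem~1 of \citet{bd}, together with their accompanying claim that all V-structures are found. The proof also applies in two further situations.

First, if Step~1 tests both orders of each pair, the proof needs only that a passing set blocks the paths of $\D$ with one or two edges between the pair. This is close to the hypotheses of \citet{ruer}. It is strictly weaker than Assumption~\ref{ass:faith}, as an instance of the three-variable model in Section~4.1 of \citet{bd} shows.

\begin{example}
Let $X_1$, $X_2$ and $\varepsilon_3$ be independent standard Gaussians, and let $X_3=X_1+bX_2+\varepsilon_3$, with $b=0$ in the first environment and $b=1$ in the second. The only edge of $\D$ is $X_2\to X_3$. The four regression coefficients between $X_2$ and $X_3$ are $b$, $b$, $b/(2+b^2)$ and $b/(1+b^2)$. All of them change, so the weaker condition holds. However, the empty set diff-separates $X_3$ from $X_1$, while $r_{X_3X_1\cdot\emptyset}=1/(2+b^2)$ changes. Hence Assumption~\ref{ass:faith} fails.
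\end{example}

The example also shows that a diff-separating set need not pass, even when the noise is invariant, contrary to Proposition~2 of \citet{bd}. Neither their proof of the theorem nor ours uses that proposition.

Second, a hard intervention may make a variable constant and leave some regression coefficients undefined. Suppose these are assigned values by any convention under which Assumption~\ref{ass:faith} holds. For a pair not adjacent in $\D$, Proposition~\ref{prop:sep} and the assumption then show that $\Z_{ij}$ passes. This replaces equation~\eqref{eq:key} below, and the rest of the proof is unchanged.

\section{Conclusion}\label{sec:conclusion}

The soundness of LDiffPC comes down to two facts. An unchanged direct effect is an unchanged regression coefficient, and a set that passes the test blocks the short paths of the difference DAG. Clauses (b)--(e) of diff-separation play no part. The theorem therefore survives any revision of these clauses that treats the endpoints alike, and any revision at all if both orders are tested. The example suggests looking for a criterion that distinguishes the regressor from the response.

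\appendix

\section{Proof of Proposition~\ref{prop:sep}}\label{app:prop}

\propsep*

\begin{proof}
An edge of $\D$ satisfies clause (a) and cannot be blocked, which gives the first claim.

Suppose now that $X_i\to X_j$ is not in $\D$. If this edge exists in $\G^1\cup\G^2$, it satisfies none of (a)--(e): it is not in $\D$, it has no interior vertex, and $X_j$ has no descendant in $\Z_{ij}$. On any other path between $X_i$ and $X_j$, let $X_m$ be the vertex of largest index. If $m>j$, then $X_m$ is a collider with no descendant in $\Z_{ij}$. If $m=j$, then the neighbor of $X_j$ on the path is a non-collider in $\Z_{ij}$. In both cases the path is blocked.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\mainthm*

\begin{proof}
Definition~\ref{def:sep} treats the two endpoints alike, and every path of $\D$ satisfies its clause (a). So, by Assumption~\ref{ass:faith}, whether a set passes does not depend on the order of the pair, and
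\begin{equation}\label{eq:block}
\text{a set that passes for $(X_i,X_j)$ blocks every path of $\D$ between $X_i$ and $X_j$.}\tag{$*$}
\end{equation}

\emph{Skeleton.} Let $i<j$. If $X_i\to X_j$ is in $\D$, this one-edge path cannot be blocked. By \eqref{eq:block} no set passes, and Step~1 keeps the edge. Otherwise $b^1_{ij}=b^2_{ij}$. In environment $\ell$, the variables $X_1,\dots,X_{j-1}$ are functions of $\varepsilon^\ell_1,\dots,\varepsilon^\ell_{j-1}$, hence uncorrelated with $\varepsilon^\ell_j$. Thus \eqref{eq:scm} is the least-squares regression of $X_j$ on these variables, and
\begin{equation}\label{eq:key}
r^1_{X_iX_j\cdot\Z_{ij}}=b^1_{ij}=b^2_{ij}=r^2_{X_iX_j\cdot\Z_{ij}}.
\end{equation}
So $\Z_{ij}$ passes. Since Step~1 tries all sets until one passes, it deletes the edge.

\emph{V-structures.} An unshielded triple $X_i-X_k-X_j$ of the skeleton is now a path of $\D$, so $Sepset(X_i,X_j)$ blocks it by \eqref{eq:block}. Hence this set contains $X_k$ if $X_k$ is a non-collider, and omits $X_k$ if $X_k$ is a collider. Step~2 therefore orients exactly the V-structures of $\D$.

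\emph{Remaining arrows.} Suppose that $A\to B$ is the first wrong arrow drawn in Step~3. Then $\D$ contains $B\to A$ and all earlier arrows. If Rule~1 was used, $C\to A\leftarrow B$ is a V-structure of $\D$. If Rule~3 was used, $\D$ contains $C\to B\to A$ and $C'\to B\to A$, so acyclicity forces the V-structure $C\to A\leftarrow C'$. In both cases a V-structure of $\D$ still had an undirected edge after Step~2, which is impossible. If Rule~2 was used, $\D$ has a directed cycle, which is also impossible.
\end{proof}

\end{document}
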